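# The Price of Integrability in the Barron Spectrum Space and Application to Neural Network Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The norm of the Barron spectrum space $\mathcal B_{s,p}(\mathbb R^d)$ is the sum of a spectrum norm, which governs neural network approximation, and an $L^p$ norm, which makes the space complete. We determine how large the second term must be in high dimension. Among functions with unit $L^q$ norm on the unit cube and spectrum norm at most $d^{s/2}e^{\ell}$, where $1\ll\ell\ll d$, the least $L^p$ norm is $\big((1+o(1))\pi d/(12\kappa_p\ell)\big)^{d/(2p)}$, with $\kappa_p=e^{p-1}(2/p)^p\Gamma(1+p/2)^2$. The proof rests on a sharp uncertainty principle that requires no symmetry. As an application, we show that the known error bound for two-layer networks in this norm is informative only at widths that are at least exponential in $d$.

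**AMS subject classifications:** 42B10, 42B35, 41A44, 41A63

**Key words:** Barron spectrum space, Fourier transform, uncertainty principle, high dimension, neural network.

## 1 Introduction

Barron [2] showed that a moment of $|\widehat f|$ controls the approximation of $f$ by two-layer networks, at a rate independent of the dimension. Meng and Ming [10] built a Banach space on this condition. For $1\le p\le2$, their Barron spectrum space $\mathcal B_{s,p}(\mathbb R^d)$ has the norm

$$\|f\|_{\mathcal B_{s,p}}=\|f\|_{L^p}+\|f\|_{v_s},\qquad \|f\|_{v_s}=\int_{\mathbb R^d}\|\xi\|_1^s|\widehat f(\xi)|\,d\xi .$$

They proved $L^q$ error bounds on the cube $D=(-1/2,1/2)^d$ in terms of this norm, with prefactors algebraic in $d$. Liao and Ming [8] showed that the $L^p$ condition makes the space strictly smaller, and error bounds without it were obtained in [8, 9].

In a fixed dimension the $L^p$ condition is harmless, since a smooth cutoff enforces it without changing $f$ on $D$. Its cost in high dimension does not seem to have been studied. We ask:

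*If $f$ has unit size on the cube and a moderate spectrum norm, how small can $\|f\|_{L^p}$ be?*

Let $s\ge0$, $1\le p\le2$ and $1\le q<\infty$. We prove in Theorem 5.2 that, if $\ell\to\infty$ and $\ell=o(d)$, then

$$\inf\Big\{\|f\|_{L^p}:\ \|f\|_{L^q(D)}=1,\ \|f\|_{v_s}\le d^{s/2}e^{\ell}\Big\}=\left((1+o(1))\frac{\pi d}{12\kappa_p\ell}\right)^{d/(2p)},\tag{1.1}$$

where

$$\kappa_p=e^{p-1}(2/p)^p\,\Gamma(1+p/2)^2,\qquad \kappa_1=\pi/2,\quad\kappa_2=e.\tag{1.2}$$

Thus a subexponential spectrum norm forces a superexponential $L^p$ norm. The constant depends on neither $q$ nor $s$. Gaussians are not optimal: they give $p$ in place of $\kappa_p$, and $\kappa_p>\pi p/e$.

The main tool is an uncertainty principle, Theorem 4.1. Put $\rho_p=(2\pi\kappa_p)^{-1/2}$ and let $\rho<\rho_p$. Every function in the unit ball of $\mathcal B_{0,p}$ is uniformly close to one whose Fourier transform has exponentially small mass on *every* ball of radius $\rho\sqrt d$. The constant $\rho_p$ is best possible.

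The closest earlier result is in OpenAI's determination of the exponential rate of the Cohn–Elkies sphere packing bound [11, Chapter 1]. There $\rho_1=1/\pi$ appears as the threshold for concentration of radial Fourier eigenfunctions in a ball about the origin. We borrow from that work the use of harmonic measure near one side of a strip, and the resulting logistic average. The new points are the constants for $1<p<2$, the simultaneous treatment of all balls for functions without symmetry, and the passage to $L^q$ norms on the cube. Averaging over rotations is not available here, because it can destroy the norm that is being maximized. For the related ratio $\|f\|_{L^2}^2/(\|f\|_{L^1}\|\widehat f\|_{L^1})$, Edwin [5] leaves open whether radial functions are asymptotically extremal. For (1.1) we show that they are.

Section 2 contains a first, non-sharp estimate. The constant $\kappa_p$ is identified in Section 3, the uncertainty principle is proved in Section 4, and (1.1) is proved in Section 5. Section 6 draws the consequences for networks.

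We use the following notation. The Fourier transform is $\widehat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$, and norms without a domain are taken over $\mathbb R^d$. Balls $B(x,r)$ are closed and Euclidean. The indices $s\ge0$, $1\le p\le 2$ and $1\le q<\infty$ are fixed, and $p'$ is the conjugate index. The positive constants $c,C$ may change between occurrences. Neither they nor the meaning of "large $d$" depend on $f$, and $c,C$ do not depend on $d$.

## 2 The unit ball and its basic estimates

**Definition 2.1.** For $R>0$, let

$$S(d,R):=\sup\big\{\|f(R\,\cdot)\|_{L^q(D)}:\ \|f\|_{\mathcal B_{s,p}}\le1\big\}.$$

This is the largest $L^q$ mean, over a cube of side $R$, of a function in the unit ball.

**Theorem 2.1.** *With $r=\max(q,e^2)$, we have $S(d,1)\le Ce^{-d/(2r)}$.*

The proof uses a case of the interpolation inequality in [10, Lemma 2.1].

**Lemma 2.1.** *As $d\to\infty$, $\ \|f\|_{v_0}\le(1+o(1))(2e/d)^s\|f\|_{\mathcal B_{s,p}}$.*

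*Proof.* The $\ell_1$ ball of radius $td/(2e)$ has volume $(td/e)^d/d!\le t^d$. The Hölder and Hausdorff–Young inequalities give

$$\|f\|_{v_0}\le t^{d/p}\|f\|_{L^p}+\big(2e/(td)\big)^s\|f\|_{v_s}.$$

Take $t=1-d^{-1/2}$. □

*Proof of Theorem 2.1.* The Babenko–Beckner inequality [3] states that $\|f\|_{L^r}\le (r'^{1/r'}/r^{1/r})^{d/2}\|\widehat f\|_{L^{r'}}$ for $2\le r<\infty$. We have $r'^{1/r'}\le e^{1/r}$. Interpolating $L^{r'}$ between $L^{p'}$ and $L^1$, we get

$$\|f\|_{L^q(D)}\le\|f\|_{L^r}\le(e/r)^{d/(2r)}\|f\|_{L^p}^{p/r}\|f\|_{v_0}^{1-p/r}.$$

Since $r\ge e^2$, Lemma 2.1 finishes the proof. □

## 3 Gaussian functions and the Barron spectrum space

Let $G_a(x)=e^{-\pi a|x|^2}$. Its Fourier transform is the density of $d$ independent normal variables with variance $a/(2\pi)$. By scaling and the law of large numbers,

$$\|G_a\|_{v_s}=a^{s/2}\|G_1\|_{v_s}=(1+o(1))\big(d\sqrt a/\pi\big)^s.\tag{3.1}$$

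For $\operatorname{Re}\zeta\ge0$, define

$$\Phi_f(\zeta):=\int_{\mathbb R^d}\widehat f(\xi)e^{-\pi\zeta|\xi|^2}d\xi .$$

The next theorem shows that $a=1/\kappa_p$ is the critical Gaussian parameter.

**Theorem 3.1.** (i) *For each $\theta<1/(2\kappa_p)$ there is $\delta>0$, independent of $d$, such that*

$$|\Phi_f(\zeta)|\le e^{-\theta d\operatorname{Re}\zeta}\|f\|_{\mathcal B_{0,p}}\qquad\text{for }\operatorname{Re}\zeta>0,\ |\zeta|\le2\delta .$$

(ii) *For each $a>1/\kappa_p$ there are real radial functions $f_d\in\mathcal B_{s,p}(\mathbb R^d)$ with*

$$\|f_d\|_{L^p}+\|f_d-G_a\|_{v_0}+\|f_d-G_a\|_{v_s}\le Ce^{-cd}.$$

Both parts follow from complex interpolation [4] along two families of Gaussians, which we now construct.

Let $\Sigma=\{0<\operatorname{Re}z<1/2\}$, with left side $L_0$ and right side $L_1$. Put $b=p/2$, $u=z/b$, and

$$m(z)=\frac{\kappa_p}{\Gamma(b)^2}\frac{\Gamma(b+z)\Gamma(b-z)}{\Gamma(1+z)\Gamma(1-z)},\qquad w(z)=u(1-u)m=\frac{\kappa_p}{\Gamma(b+1)^2}\frac{\Gamma(b+z)\Gamma(b+1-z)}{\Gamma(z)\Gamma(1-z)}.$$

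Then $m>0$ on $L_0$ and $w>0$ on $L_1$. By Stirling's formula, $|m|$ is comparable to $|z|^{p-2}$ at infinity in $\overline\Sigma$. The parameters of the two families are

$$\tau=um=\frac{w}{1-u},\qquad \mu=\frac1{(1-u)m}=\frac uw .$$

Since $\operatorname{Re}u=0$ on $L_0$ and $\operatorname{Re}u=1/p$ on $L_1$,

$$\begin{aligned}&\operatorname{Re}\tau=0,&&\operatorname{Re}(1/\mu)=m&&\text{on }L_0,\\ &\operatorname{Re}(1/\tau)=1/(p'w),&&\operatorname{Re}\mu=1/(pw)&&\text{on }L_1.\end{aligned}\tag{3.2}$$

A harmonic function of polynomial growth that is continuous on $\overline\Sigma$ is the Poisson integral of its boundary values. This applies to $\operatorname{Re}(1/\mu)$, and to $\operatorname{Re}\tau$ if $p>1$. If $p=1$, then $\tau=\tan\pi z$. In all cases, therefore, $\operatorname{Re}\mu>0$ and $\operatorname{Re}\tau>0$ in $\Sigma$.

Let $V$ be the Poisson integral of the data $\log|1-u|$ on $L_0$ and $p^{-1}\log w$ on $L_1$. These data are smooth and bounded below. The function $\log|1-u|$ is its own Poisson integral; for $p=1$ this follows by letting $b\downarrow1/2$. Hence $U:=\log|1-u|-V$ is the Poisson integral of the data

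$$0\ \text{ on }L_0,\qquad h:=\log|1-u|-p^{-1}\log w\ \text{ on }L_1.$$

The value (1.2) enters through the following lemma.

**Lemma 3.1.** *As $z\to0$ in $\Sigma$, $\ U(z)=-(1+o(1))\operatorname{Re}u$.*

*Proof.* The Poisson formula reads

$$U(x+it)=\int_{\mathbb R}\frac{\sin2\pi x}{\cosh2\pi(y-t)+\cos2\pi x}\,h(\tfrac12+iy)\,dy.$$

By dominated convergence, $U(x+it)/(2x)\to\langle h\rangle$ as $x+it\to0$, where

$$\langle\phi\rangle:=\frac\pi2\int_{\mathbb R}\frac{\phi(\frac12+iy)}{\cosh^2\pi y}\,dy=\frac1{2\pi i}\int_{L_1}\phi(z)\frac{\pi^2}{\sin^2\pi z}\,dz .$$

It suffices to show that $\langle h\rangle=-1/p$.

If $\phi$ is holomorphic with polynomial growth on $1/2\le\operatorname{Re}z\le3/2$, the residue theorem gives $\langle\phi(\cdot+1)\rangle-\langle\phi\rangle=\phi'(1)$. With $\psi=\Gamma'/\Gamma$, it follows that for $t>-1/2$,

$$\langle\log(t+z)\rangle=\psi(t+1),\qquad\langle\psi(t+z)\rangle=\frac{d}{dt}\big(t\psi(t+1)-t\big).\tag{3.3}$$

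Indeed, under $t\mapsto t+1$ both sides of the first identity increase by $1/(t+1)$, and both sides of the second increase by $\psi'(t+1)$. All four expressions are $\log t+o(1)$ as $t\to\infty$. The real part of the first identity extends to $t=-1/2$ by monotone convergence.

On $L_1$ we have $|b-z|=|b-1+z|$, so

$$\langle\log|1-u|\rangle=\psi(b)-\log b.$$

Integrating the second identity over $0\le t\le b$ gives $\langle\log|\Gamma(b+z)/\Gamma(z)|\rangle=b\psi(b)+1-b$. By (1.2),

$$\langle\log w\rangle=(p-1-p\log b)+2\big(b\psi(b)+1-b\big)=1+p\big(\psi(b)-\log b\big).$$

Thus $\langle h\rangle=-1/p$. □

*Proof of Theorem 3.1.* (i) Let $\|f\|_{\mathcal B_{0,p}}=1$. Then $|\Phi_f|\le1$, and for $\operatorname{Re}\zeta>0$,

$$\Phi_f(\zeta)=\zeta^{-d/2}\int_{\mathbb R^d}f(x)e^{-\pi|x|^2/\zeta}dx.$$

Hölder's inequality and (3.2) give

$$|\Phi_f(\tau(z))|\le|\tau|^{-d/2}w^{d/(2p')}=e^{dh/2}\qquad\text{on }L_1.$$

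For $p=1$ this holds for $z\ne1/2$, by continuity of $\Phi_f$ on the closed half-plane. The function $\Phi_f\circ\tau$ is bounded and holomorphic, so the logarithm of its modulus is at most the Poisson integral of the boundary values. Therefore

$$|\Phi_f(\tau(z))|\le e^{dU(z)/2},\qquad z\in\Sigma.$$

Now $\tau(0)=0$, $\tau'(0)=\kappa_p/b$, and $\operatorname{Re}\tau=0$ on $L_0$. Hence $\tau$ is conformal near $0$, and $\operatorname{Re}\tau=(1+o(1))\kappa_p\operatorname{Re}u$ there. Every small $\zeta$ with $\operatorname{Re}\zeta>0$ thus equals $\tau(z)$ for a small $z\in\Sigma$. For this $z$, Lemma 3.1 gives $U(z)=-(1+o(1))\operatorname{Re}\zeta/\kappa_p$, which proves (i).

(ii) For small $t>0$ put $\lambda=a/\mu(t)$. As $t\to0$, $\lambda\to a\kappa_p>1$. Let $\Omega$ be the holomorphic function on $\Sigma$ with

$$\operatorname{Re}\Omega=V-(\log\lambda)\operatorname{Re}u,\qquad\Omega(t)\in\mathbb R.$$

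It is continuous on $\overline\Sigma$ because the data of $V$ are smooth. Lemma 3.1 gives $V(t)=o(t)$, so we may fix $t$, independently of $d$, such that $\Omega(t)=-2c_0<0$. Define

$$F_z(x)=\exp\big(-\pi\lambda\mu(z)|x|^2-c_0d-d\,\Omega(z)/2\big).$$

For each $x$ this is bounded and holomorphic in $z$, and $F_t=G_a$. If $\omega$ is the harmonic measure of $\Sigma$ at $t$, then

$$G_a=\int_{L_0}F_z\,d\omega(z)+\int_{L_1}F_z\,d\omega(z).$$

By (3.2), on $L_1$,

$$\|F_z\|_{L^p}=e^{-c_0d}(p\lambda\operatorname{Re}\mu)^{-d/(2p)}(w/\lambda)^{-d/(2p)}=e^{-c_0d},$$

and on $L_0$,

$$\|F_z\|_{v_0}=e^{-c_0d}\big(|\mu|\operatorname{Re}(1/\mu)\big)^{-d/2}|1-u|^{-d/2}=e^{-c_0d}.$$

On $L_0$, moreover, $|\widehat F_z|$ is a multiple of $\widehat G_{\lambda/m}$. So (3.1) gives $\|F_z\|_{v_s}\le Ce^{-c_0d}d^s(1+|z|)^{s/2}$. The density of $\omega$ decays exponentially, and taking real parts increases none of these norms. Hence $f_d=\operatorname{Re}\int_{L_1}F_z\,d\omega$ has the required properties. □

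## 4 An uncertainty principle in the Barron spectrum space

For a finite positive measure $\nu$ on $\mathbb R^d$, let $Q(\nu,r):=\sup_x\nu(B(x,r))$. Recall that $\rho_p=(2\pi\kappa_p)^{-1/2}$.

**Theorem 4.1.** *Let $0<\rho<\rho_p$. For large $d$ and every $f$ with $\|f\|_{\mathcal B_{0,p}}\le1$, there is a function $g$ such that*

$$|\widehat g|\le|\widehat f|,\qquad\|f-g\|_{L^\infty}\le e^{-cd},\qquad Q\big(|\widehat g|\,d\xi,\ \rho\sqrt d\big)\le e^{-cd}.$$

**Remark 4.1.** The statement fails for every $\rho>\rho_p$. Choose $1/\kappa_p<a<2\pi\rho^2$ and let $f=f_d/2$, with $f_d$ from Theorem 3.1(ii). The mass of $|\widehat f|$ outside $B(0,\rho\sqrt d)$ tends to zero. The first and third conclusions would give $g(0)\to0$, whereas $f(0)\to1/2$.

We begin with a single ball.

**Lemma 4.1.** *Let $0<\rho<\rho_p$. For large $d$ there is $\chi:\mathbb R^d\to[0,1]$ with $\chi\ge1-e^{-cd}$ on $B(0,\rho\sqrt d)$, such that for all $f\in\mathcal B_{0,p}$ and $x,\xi_0\in\mathbb R^d$,*

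$$\Big|\int_{\mathbb R^d}\widehat f(\xi)\chi(\xi-\xi_0)e^{2\pi ix\cdot\xi}d\xi\Big|\le e^{-cd}\|f\|_{\mathcal B_{0,p}}.$$

*Proof.* Translations and modulations preserve the norm, so we may assume $x=\xi_0=0$ and $\|f\|_{\mathcal B_{0,p}}=1$. Choose $\pi\rho^2<\alpha<\theta<1/(2\kappa_p)$, and take $\delta$ from Theorem 3.1(i). For a standard normal variable $Z$ and any $\eta>0$, set

$$\chi(\xi):=\mathbb P\big(\sqrt{2d}\,Z\le\alpha d-\pi|\xi|^2\big)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\eta}e^{\zeta(\alpha d-\pi|\xi|^2)+d\zeta^2}\frac{d\zeta}\zeta .$$

The equality is Laplace inversion. The Gaussian tail bound gives the lower bound for $\chi$. By Fubini's theorem,

$$\int\widehat f\chi\,d\xi=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\eta}\Phi_f(\zeta)e^{d(\alpha\zeta+\zeta^2)}\frac{d\zeta}{\zeta}.$$

Let $\eta\le\delta$. Use Theorem 3.1(i) where $|\operatorname{Im}\zeta|\le\delta$, and $|\Phi_f|\le1$ elsewhere. The modulus of the last integral is then at most

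$$\frac1{2\pi\eta}\Big(2\delta\, e^{d\eta(\alpha-\theta+\eta)}+e^{d\eta(\alpha+\eta)}\int_{|y|>\delta}e^{-dy^2}dy\Big).$$

This is exponentially small once $\eta<\theta-\alpha$ and $\eta(\alpha+\eta)<\delta^2$. □

To prove Theorem 4.1 we must remove exponentially many overlapping balls. This calls for a partition of unity that does not enlarge the $L^p$ norm too much. We build it after a random projection to a small fraction of the dimensions, in the manner of [6] and of the ball partitions in [1].

*Proof of Theorem 4.1.* Fix $\rho<\rho_1<\rho_2<\rho_p$, where within this proof $\rho_1,\rho_2$ denote auxiliary radii. Fix $\sigma>0$ with $\rho^2+\sigma^2<\rho_1^2$. Let $\chi$ and $c_0$ be the function and the constant of Lemma 4.1 for the radius $\rho_2$. Put $A=\sqrt e\,\rho_1/\sigma$, choose $\varepsilon>0$ with $A^\varepsilon\le e^{c_0/4}$, and let $k=\lceil\varepsilon d\rceil$. A constant $0<\delta<c_0/4$ will be fixed below.

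*Step 1: the heavy balls.* Let $\nu=|\widehat f|\,d\xi$. Select balls $B_j=B(\xi_j,\rho\sqrt d)$ with $\nu(B_j\setminus\bigcup_{i<j}B_i)>e^{-\delta d}$ for as long as possible. The process stops after $N\le e^{\delta d}$ steps. With $W=\bigcup_jB_j$,

$$\nu(B\setminus W)\le e^{-\delta d}\qquad\text{for every ball }B\text{ of radius }\rho\sqrt d.\tag{4.1}$$

*Step 2: the partition.* Let $P$ be any real $k\times d$ matrix, and let $Z$ be a standard normal vector in $\mathbb R^k$. Define

$$E_j=B(P\xi_j,\rho_1\sqrt k)\setminus\bigcup_{i<j}B(P\xi_i,\rho_1\sqrt k),\qquad\varphi_j(\xi)=\mathbb P_Z(P\xi+\sigma Z\in E_j),$$

$$\Theta(\xi)=\sum_{j=1}^N\varphi_j(\xi)\chi(\xi-\xi_j),\qquad\widehat g=(1-\Theta)\widehat f .$$

The sets $E_j$ are disjoint, so $0\le\Theta\le1$ and $|\widehat g|\le|\widehat f|$.

If $\gamma$ is the density of $\sigma Z$, then $\varphi_j(\xi)=(\mathbf 1_{E_j}*\gamma)(P\xi)$. The Fourier transform of $\mathbf 1_{E_j}*\gamma$ has $L^1(\mathbb R^k)$ norm at most

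$$|E_j|\,\gamma(0)\le(2\pi e\rho_1^2)^{k/2}(2\pi\sigma^2)^{-k/2}=A^k.$$

Hence $\varphi_j$ is the Fourier transform of a measure on $\mathbb R^d$ of total variation at most $A^k$, and $\|(\varphi_j\widehat f)^\vee\|_{\mathcal B_{0,p}}\le A^k$. Applying Lemma 4.1 to each of these functions, we obtain, for every $P$,

$$\|f-g\|_{L^\infty}\le NA^ke^{-c_0d}\le Ae^{-c_0d/2}.$$

*Step 3: the choice of $P$.* Let the entries of $P$ be independent centered normal variables of variance $1/d$, independent of $Z$. Fix $\xi\in W$ and put $Y=P\xi+\sigma Z$. Then $|Y-P\xi_j|^2$ is $|\xi-\xi_j|^2/d+\sigma^2$ times a chi-square variable with $k$ degrees of freedom. Chernoff's bound gives $c_1>0$, depending only on $\rho,\rho_1,\rho_2,\sigma$, such that

$$\begin{aligned}\mathbb P\big(|Y-P\xi_j|>\rho_1\sqrt k\big)&\le e^{-c_1k}&&\text{if }|\xi-\xi_j|\le\rho\sqrt d,\\ \mathbb P\big(|Y-P\xi_j|\le\rho_1\sqrt k\big)&\le e^{-c_1k}&&\text{if }|\xi-\xi_j|>\rho_2\sqrt d.\end{aligned}$$

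Outside an event of probability at most $Ne^{-c_1k}$, the point $Y$ therefore lies in some $E_j$, and this $j$ satisfies $|\xi-\xi_j|\le\rho_2\sqrt d$. Consequently

$$\mathbb E_P\big(1-\Theta(\xi)\big)\le Ne^{-c_1k}+e^{-c_0d},\qquad\xi\in W.$$

Take $\delta<c_1\varepsilon/2$ and integrate over $W$. Some $P$ satisfies $\int_W(1-\Theta)\,d\nu\le Ce^{-cd}$. Together with (4.1), this bounds the mass of $|\widehat g|$ on every ball of radius $\rho\sqrt d$. □

## 5 The size of the unit ball on cubes

Set $\beta_p:=\pi/(12\kappa_p)=\pi^2\rho_p^2/6$. In particular, $\beta_1=1/6$ and $\beta_2=\pi/(12e)$.

**Theorem 5.1.** *For each $0<\varepsilon<1$ there are $R_0>0$ and $d_0$ such that, for $d\ge d_0$ and $0<R\le R_0$,*

$$(1-\varepsilon)\Big(\frac{\pi\sqrt{\kappa_p}}d\Big)^se^{-(1+\varepsilon)\beta_pdR^2}\le S(d,R)\le(1+\varepsilon)\Big(\frac{2e}d\Big)^se^{-(1-\varepsilon)\beta_pdR^2}.$$

*If the supremum is restricted to radial functions, the lower bound remains valid, and $2e$ may be replaced by $\pi\sqrt{\kappa_p}$.*

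Rescaling gives the answer to our question. Define

$$\mathcal P_d(\ell):=\inf\big\{\|f\|_{L^p}:\ f\in\mathcal B_{s,p}(\mathbb R^d),\ \|f\|_{L^q(D)}=1,\ \|f\|_{v_s}\le d^{s/2}e^\ell\big\}.$$

**Theorem 5.2.** *Let $\ell=\ell_d=o(d)$. Assume that $\ell_d\to\infty$ if $s>0$, and that $\inf_d\ell_d>0$ if $s=0$. Then*

$$\mathcal P_d(\ell)=\left((1+o(1))\frac{\beta_pd}{\ell}\right)^{d/(2p)}.$$

*The same formula holds if the infimum is restricted to real radial functions.*

Two lemmas are needed. The first says that the squared radii at which measures are spread out add under convolution, uniformly in the dimension. Its proof starts with the counting argument of [7].

**Lemma 5.1.** *For each $0<\eta<1$ there is an integer $J$ such that, for all $d$, all $r_1,r_2>0$, and all positive measures $\nu_1,\nu_2$ on $\mathbb R^d$ of mass at most one,*

$$Q\Big(\nu_1*\nu_2,\ (1-\eta)\sqrt{r_1^2+r_2^2}\Big)^{J^2}\le J\big(Q(\nu_1,r_1)+Q(\nu_2,r_2)\big).$$

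*Proof.* Choose $J$ with $J^{-1}\sum_{i=2}^J(1-1/i)>(1-\eta)^2$. Let $B$ be a ball of radius $(1-\eta)\sqrt{r_1^2+r_2^2}$. Let $T$ be the set of $(x_1,\dots,x_J,y_1,\dots,y_J)$ such that $x_i+y_j\in B$ for all $i,j$. Two applications of Hölder's inequality give

$$(\nu_1*\nu_2)(B)^{J^2}\le\Big(\int\nu_2\Big(\bigcap_{i}(B-x_i)\Big)\,d\nu_1^{\otimes J}\Big)^J\le(\nu_1^{\otimes J}\otimes\nu_2^{\otimes J})(T).$$

Write $\bar x_i$ for the mean of $x_1,\dots,x_i$, and define $\bar y_i$ likewise. Averaging the squared distances from $x_i+y_j$ to the center of $B$, we find that on $T$,

$$\frac1J\sum_i|x_i-\bar x_J|^2+\frac1J\sum_j|y_j-\bar y_J|^2\le(1-\eta)^2(r_1^2+r_2^2).$$

We also have the identity $\sum_i|x_i-\bar x_J|^2=\sum_{i=2}^J(1-1/i)|x_i-\bar x_{i-1}|^2$. By the choice of $J$, some $i\ge2$ satisfies $|x_i-\bar x_{i-1}|\le r_1$ or $|y_i-\bar y_{i-1}|\le r_2$. Integrating first in $x_i$ or $y_i$ shows that these events have measure at most $Q(\nu_1,r_1)$ and $Q(\nu_2,r_2)$, respectively. Sum over $i$. □

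The second lemma concerns $K(\xi)=\prod_{i=1}^d\operatorname{sinc}\xi_i$, the Fourier transform of $\mathbf 1_D$. Here $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$.

**Lemma 5.2.** *For each $\eta>0$ there is $A$ such that, for all $d$ and $\Lambda>0$, the set $\{|K|\ge e^{-\Lambda}\}$ is covered by at most $e^{A\Lambda+\eta d}$ balls of radius $\sqrt{6\Lambda}/\pi$.*

*Proof.* For $|t|\le1$, Euler's product gives $0\le\operatorname{sinc}t\le e^{-\pi^2t^2/6}$. Write $\xi=n+t$, where $n\in\mathbb Z^d$ is obtained by rounding each coordinate toward zero. Then $|\operatorname{sinc}\xi_i|\le(\operatorname{sinc}t_i)/(1+|n_i|)$, so

$$|K(\xi)|\le e^{-\pi^2|t|^2/6}\prod_i(1+|n_i|)^{-1}.$$

Thus $|K(\xi)|\ge e^{-\Lambda}$ implies $|t|\le\sqrt{6\Lambda}/\pi$ and $\prod_i(1+|n_i|)\le e^\Lambda$. The number of such $n$ is at most $e^{A\Lambda}\big(\sum_{j\in\mathbb Z}(1+|j|)^{-A}\big)^d$. The last sum tends to $1$ as $A\to\infty$. □

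*Proof of Theorem 5.1.* For the lower bound, take $a$ slightly larger than $1/\kappa_p$ and the real radial functions $f_d$ of Theorem 3.1(ii). By (3.1), $\|f_d\|_{\mathcal B_{s,p}}=(1+o(1))(d\sqrt a/\pi)^s$. By Jensen's inequality,

$$\|f_d(R\,\cdot)\|_{L^q(D)}\ge\int_DG_a(Rx)\,dx-Ce^{-cd}\ge e^{-\pi adR^2/12}-Ce^{-cd}.$$

The last term is negligible, uniformly in $R\le R_0$, if $\pi aR_0^2/12<c/2$.

For the upper bound, let $\|f\|_{\mathcal B_{s,p}}\le1$. For large $d$ we have $\|f\|_{v_0}\le1$; this is trivial if $s=0$ and follows from Lemma 2.1 otherwise. Put $\rho'=\sqrt{1-\varepsilon}\,\rho_p$ and fix $\rho\in(\rho',\rho_p)$. Theorem 4.1, applied to $f/2$, gives $g$ such that $\nu=|\widehat g|\,d\xi$ satisfies

$$|\widehat g|\le|\widehat f|,\qquad\|f-g\|_{L^\infty}\le2e^{-cd},\qquad Q(\nu,\rho\sqrt d)\le2e^{-cd}.$$

Fix an integer $k\ge q/2$. Let $\nu^*$ be the convolution of $k$ copies of $\nu$ and $k$ copies of its reflection. Apply Lemma 5.1 $2k-1$ times, with $(1-\eta)^{2k}\rho\ge\rho'$. This gives $c_2>0$ such that, for large $d$,

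$$Q\big(\nu^*,\rho'\sqrt{2kd}\big)\le e^{-c_2d}.$$

Let $\Lambda=2k(1-\varepsilon)\beta_pdR^2$, so that $\sqrt{6\Lambda}/(\pi R)=\rho'\sqrt{2kd}$. Apply Lemma 5.2 with $\eta=c_2/4$, and choose $R_0$ so small that $A\Lambda\le c_2d/4$. Then $\{\xi:|K(R\xi)|\ge e^{-\Lambda}\}$ has $\nu^*$-measure at most $e^{-c_2d/2}$. Expanding $|g|^{2k}=g^k\bar g^k$ by Fourier inversion, we get

$$\int_D|g(Rx)|^{2k}dx\le\int|K(R\xi)|\,d\nu^*(\xi)\le e^{-\Lambda}\|g\|_{v_0}^{2k}+e^{-c_2d/2}.$$

Hence, with $c,C$ independent of $R\le R_0$,

$$\|f(R\,\cdot)\|_{L^q(D)}\le\|g\|_{v_0}\,e^{-(1-\varepsilon)\beta_pdR^2}+Ce^{-cd}.\tag{5.1}$$

Decrease $R_0$ so that $\beta_pR_0^2<c/2$. Since $\|g\|_{v_0}\le\|f\|_{v_0}$, Lemma 2.1 gives the upper bound.

Finally, the ratio of $\|f\|_{v_s}$ to $\int|\xi|^s|\widehat f|\,d\xi$ is the same for all radial $f$. Testing with $G_1$ shows that it equals $(1+o(1))(2d/\pi)^{s/2}$. For radial $f$, splitting at $|\xi|=\rho\sqrt d$ therefore gives

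$$\|g\|_{v_0}\le2e^{-cd}+(1+o(1))\big(\rho d\sqrt{2/\pi}\big)^{-s}.$$

Insert this in (5.1) with $\rho$ close to $\rho_p$, and note that $\rho_p\sqrt{2/\pi}=1/(\pi\sqrt{\kappa_p})$. □

*Proof of Theorem 5.2.* By dilation,

$$\frac1{S(d,R)}=\inf\big\{R^{d/p}\|f\|_{L^p}+R^{-s}\|f\|_{v_s}:\ \|f\|_{L^q(D)}=1\big\}.\tag{5.2}$$

Fix $t>0$, let $R^2=t\ell/(\beta_pd)$, and put $H=R^{-s}d^{s/2}e^\ell$. Then $R\to0$. Theorem 5.1 and the assumptions on $\ell$ give

$$1/S(d,R)=d^se^{(t+o(1))\ell},\qquad H=d^se^{(1+o(1))\ell}.$$

If $t>1$, then by (5.2) every $f$ admissible for $\mathcal P_d(\ell)$ satisfies $R^{d/p}\|f\|_{L^p}\ge1/S(d,R)-H\ge c$ for large $d$. Hence $\mathcal P_d(\ell)^{2p/d}\ge(1+o(1))R^{-2}$.

If $t<1$, then $1/S(d,R)<H$ for large $d$. Some $f$ in (5.2) thus has $R^{d/p}\|f\|_{L^p}+R^{-s}\|f\|_{v_s}\le H$, and by the proof of Theorem 5.1 it can be taken real and radial. This $f$ is admissible. Since $H=e^{o(d)}$, we get $\mathcal P_d(\ell)^{2p/d}\le(1+o(1))R^{-2}$.

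Letting $t\to1$ from both sides completes the proof. □

## 6 Application to neural network approximation

Let $q>1$ and $s\ge1-1/q$. For activation functions with suitable decay, [10, Theorem 6.1] provides a two-layer network $f^{(n)}$ with $n$ neurons such that

$$\|f-f^{(n)}\|_{L^q(D)}\le C\,d^{1-1/(2q)-s}\,n^{-\min(1-1/q,\,1/2)}\|f\|_{\mathcal B_{s,p}}.\tag{6.1}$$

The prefactor is algebraic in $d$, but the norm carries a much stronger dependence on the dimension.

**Corollary 6.1.** (i) *Let $r=\max(q,e^2)$. For large $d$ and all $n\le e^{d/(2r)}$, the zero network satisfies (6.1) for every $f\in\mathcal B_{s,p}(\mathbb R^d)$.*

(ii) *Fix $A$. If $\|f\|_{L^q(D)}=1$ and $\|f\|_{v_s}\le d^A$, then the right side of (6.1) is less than one only if $n\ge d^{(1-o(1))d/p}$.*

*Proof.* In (i), the factor involving $n$ is at least $e^{-d/(4r)}$, so Theorem 2.1 applies. In (ii) we may assume $A>s/2$. Theorem 5.2 with $\ell=(A-s/2)\log d$ gives $\|f\|_{L^p}\ge(cd/\log d)^{d/(2p)}$, and the claim follows. □

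This is a limitation of the norm, and not a lower bound for networks. Estimates that use only spectrum norms, such as [10, (6.2)] and those in [8, 9], are unaffected. So is the multiplicative inequality [10, (2.4)], in which $\|f\|_{L^p}$ appears to a power of order $1/d$. Theorem 5.2 shows that a power of this order is necessary if the factor is to remain polynomial in $d$.

In the other direction, one cutoff achieves the optimal price for all targets at once.

**Corollary 6.2.** *Fix $\ell>0$ and $\beta>\beta_p$. Let $g$ be the Fourier transform of a measure of total variation at most one, for example a cosine network whose outer weights have $\ell_1$ norm at most one. For large $d$ there is $f\in\mathcal B_{0,p}(\mathbb R^d)$ such that, uniformly in $g$,*

$$\|f-g\|_{L^q(D)}=o(1),\qquad\|f\|_{v_0}\le e^\ell+o(1),\qquad\|f\|_{L^p}\le(\beta d/\ell)^{d/(2p)}.$$

*For $\beta<\beta_p$ this fails already for $g=1$.*

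*Proof.* Take $a=12\beta/\pi$, the functions $f_d$ of Theorem 3.1(ii), and $R^2=\ell/(\beta d)$. Put $f(x)=e^\ell f_d(Rx)g(x)$. Multiplication by $g$ increases neither the $L^p$ norm nor $\|\cdot\|_{v_0}$, which gives the last two bounds. The factor $e^\ell f_d(Rx)$ differs from $\exp\big(\ell(1-12|x|^2/d)\big)$ by $o(1)$ uniformly. The latter function is bounded, and tends to $1$ in $L^q(D)$ by the law of large numbers. The final assertion follows from Theorem 5.2 with $s=0$. □

## 7 Conclusion

We have found the least $L^p$ norm of a function with unit size on the cube and a prescribed subexponential spectrum norm, including the constant in the base. That constant comes from a sharp uncertainty principle whose radius runs from $\sqrt d/\pi$ at $p=1$ to $\sqrt{d/(2\pi e)}$ at $p=2$.

Two quantities are not determined here. One is the exact exponential rate of $S(d,R)$ for fixed $R$, which Theorem 5.1 gives only to first order in $R^2$. The other is the prefactor in Theorem 5.1 for non-radial functions when $s>0$, whose base lies between $\pi\sqrt{\kappa_p}$ and $2e$. Neither affects Theorem 5.2.

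## References

[1] A. Andoni and P. Indyk, *Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions*, Proc. 47th IEEE Symposium on Foundations of Computer Science (2006), 459–468.

[2] A.R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory **39** (1993), 930–945.

[3] W. Beckner, *Inequalities in Fourier analysis*, Ann. of Math. **102** (1975), 159–182.

[4] A.P. Calderón, *Intermediate spaces and interpolation, the complex method*, Studia Math. **24** (1964), 113–190.

[5] R. Edwin, *Fourier inequalities and sign uncertainty II*, 2026, arXiv:2611.08224.

[6] W.B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math. **26** (1984), 189–206.

[7] T. Kővári, V.T. Sós, and P. Turán, *On a problem of K. Zarankiewicz*, Colloq. Math. **3** (1954), 50–57.

[8] Y.L. Liao and P.B. Ming, *Spectral Barron space for deep neural network approximation*, 2023, arXiv:2309.00788.

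[9] Y.L. Liao, P.B. Ming, and H. Yu, *Sharp uniform approximation for spectral Barron functions by deep neural networks*, 2025, arXiv:2507.06789.

[10] Y. Meng and P.B. Ming, *A new function space from Barron class and application to neural network approximation*, Commun. Comput. Phys. (2022), doi:10.4208/cicp.OA-2022-0151.

[11] OpenAI, *Ten Advances in Mathematics and Theoretical Computer Science*, 2026, https://cdn.openai.com/pdf/ten-proofs-oai.pdf.
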